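# Optimal Quantization Beyond Batch Normalization: Layer and Group Normalization Need Exponentially Many Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) followed by a $k$-bit quantizer can be converted to fixed point, without changing any output, using a shared scale of about $2k$ bits. Lin, Sun, Xie, Zhou and Zhang proved this and suggested that it extends to other normalization layers. We determine the cost of such an extension when the statistics are computed from the input. For Layer Normalization with $d$ channels, real input biases and $w$-bit accumulators, the least shared scale has $2^{\Theta(d)}(k+w)$ bits. The lower bound comes from one explicit layer. It holds already for binary outputs and 3-bit accumulators, and it carries over to Group Normalization. For a random layer with sufficiently wide accumulators, we show that $dw+O(k+w)$ bits are necessary and sufficient.

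## 1 Introduction

Quantized networks compute their linear layers in integers, which makes them cheap to run and their outputs reproducible. Their normalization layers still contain real parameters. Before deployment, one would like to replace these by fixed-point numbers while keeping every output.

Lin et al. [11] showed how to do this for BN. For activations in $\{0,\dots,n\}$, one denominator $K_n$ serves all real parameters and all integer inputs, and $n^2/4<K_n<n^2/2$ for $n\ge27$. The cost depends neither on the width of the layer nor on the range of its inputs. They name Instance Normalization [15] and Group Normalization [16] among the variants of BN, and treat the statistics of all variants as constants at inference. However, these two layers, like Layer Normalization [1], normally recompute their statistics for each input.

Later work does not settle this case. Chen et al. [4] give exact tests for bit-exact requantization of a single accumulator. I-BERT [8] and I-ViT [10] approximate Layer Normalization in integers, and [3, 14] bound its numerical error. We know of no earlier bound on the precision needed to preserve all its quantized outputs.

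We make three contributions.

- We construct a layer whose lossless conversion needs $\Omega(2^{d/2}(k+w))$ bits, even if only the biases must be fixed-point numbers. We also show that $2^{O(d)}(k+w)$ bits always suffice.
- We show that the bit-width of a random layer lies between $(d-13)w$ and $(d+2)w+2k$ with high probability.
- We extend both lower bounds to Group Normalization, and show that Instance Normalization has no scale independent of its input range.

Repeated squaring is a known way to force exponential precision. It was used for point configurations by Goodman, Pollack and Sturmfels [6], and for intersection graphs in [9, 12]. Our task is to carry it out inside one layer, where the channels share a single variance and each may have only one threshold. The random case uses a second-moment argument in the spirit of [7]. A similar gap between worst-case and typical precision appears in [5].

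Section 2 poses the problems, Section 3 states the results, and Section 4 evaluates the lower bound. The proofs are in Appendix A, and other layers are treated in Appendix B.

## 2 Problem Formulation

A quantized linear layer produces an integer vector $N\in\{-R,\dots,R\}^d$ and adds a real bias $c$. We measure $c$ in accumulator units. Let $\mu$ and $\sigma^2$ be the mean and variance of the entries of $N+c$. Layer Normalization followed by the activation quantizer returns

$$
F_j(N)=\operatorname{clip}\left(\left\lfloor\frac{z_j(N)+b_j}{t_j}\right\rfloor,0,n\right),
\qquad
z_j(N)=\frac{N_j+c_j-\mu}{\sqrt{\sigma^2+\epsilon}} .
$$

In terms of the usual gain $\gamma_j$ and shift $\beta_j$, we have $t_j=1/(n\gamma_j)$ and $b_j=\beta_j/\gamma_j$. If $\mu$ and $\sigma$ were constants, $c_j$ could be absorbed into $b_j$, giving the operator of [11]. Here $c_j$ also acts on the other channels through $\sigma$.

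A *layer* is a tuple $(c,t,b,\epsilon)\in\mathbb R^{3d+1}$ with $\epsilon>0$ and all $t_j\ne0$. Two layers are *equivalent* if they have the same outputs on every input. A positive integer $K$ *serves* a layer if some equivalent layer has all its parameters in $K^{-1}\mathbb Z$. Such a layer can be evaluated exactly in integers, by comparing signs and squares.

We call $\log_2K$ the bit-width, and write $k=\log_2(n+1)$ and $w=\log_2(2R+1)$.

**Problem 1.** Given $n,d,R$, find the least scale $K_{n,d,R}$ that serves every layer.

For the typical case, fix $\epsilon=1$ and any positive $t_1,\dots,t_d$. In a *random layer*, each $c_j$ is uniform on $[0,1]$, each first threshold $t_j-b_j$ is uniform on $[1/4,1/2]$, and these $2d$ variables are independent.

**Problem 2.** Find the least scale that serves a random layer, where the scale may be chosen after seeing the layer.

## 3 Theoretical Analysis

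All implied constants below are absolute.

### 3.1 Analysis of Problem 1

We begin with existence, which follows from a theorem of Basu, Pollack and Roy [2].

**Proposition 1.** There is a constant $C$ such that every integer $K\ge(2nR)^{2^{Cd}}$ serves every layer.

Our main result is that the double exponential is necessary.

**Proposition 2.** Let $d\ge8$, $R\ge3$, $n\ge1$ and $0<\epsilon\le1/d$. Put

$$
m=\lfloor d/2\rfloor-3,\qquad M=\max\{2R-1,\ (n-5)/3\}.
$$

There is a layer with this $\epsilon$ and all $|c_j|<3/2$ such that, in every equivalent layer, two biases differ by a positive amount smaller than $M^{-2^m}$. Hence

$$
K_{n,d,R}>M^{2^m}.
$$

The construction rests on the identity

$$
\frac{(2+x)^2}{16}-\frac{(1+x)^2}{4+4x}=\frac{x^2}{16}.
$$

We choose two inputs on which a channel with bias $x$ has these two values of $z_j^2/d$. They agree to first order in $x$. A threshold between them can therefore certify that another bias, which enters through the variance, is smaller than $x^2$. We repeat this step $m$ times.

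**Remark 1.** Since $\log M=\Theta(k+w)$, the two propositions give

$$
\log_2K_{n,d,R}=2^{\Theta(d)}(k+w)\qquad(R\ge3,\ d\to\infty).
$$

**Remark 2.** In Proposition 2, the equivalent layer need not be close to the original, and its $t,b,\epsilon$ may be any admissible reals. Separate denominators for the biases do not avoid the blow-up, because one of them must exceed $M^{2^{m-1}}$.

### 3.2 Analysis of Problem 2

In this subsection, $d\ge14$ and $R\ge d^2$.

**Proposition 3.** With probability at least $1-1/R$, a random layer is served by every integer $K\ge n^2(2R+1)^{d+2}$. It suffices to round each parameter up to a multiple of $1/K$.

No other conversion does much better.

**Proposition 4.** With probability $1-O(d\log R/R)$, no layer equivalent to a random layer has all its biases in $K^{-1}\mathbb Z$ for any $K\le(2R+1)^{d-13}$.

The proof fixes one accumulator, so that the outputs of its channel divide the remaining parameters into convex cells. A cell containing a point with a small denominator is wide, and most of its volume lies far from its boundary. A random layer, however, almost always lies very close to a boundary.

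## 4 Numerical Consequences

The table evaluates Proposition 2. Each entry is a strict lower bound on the bit-width, valid for every $n\ge1$.

| Channels $d$ | 8 | 16 | 32 | 64 |
|---|---|---|---|---|
| $R=3$ | 4 | 74 | 19,021 | $1.2\times10^9$ |
| $R=2^{15}-1$ | 31 | 511 | 131,071 | $8.5\times10^9$ |

For comparison, BN with 8-bit activations has $K_{255}=28323<2^{15}$ for every $d$ and $R$ [11].

## 5 Conclusion

The small shared scale of BN depends on its statistics being frozen. With input-dependent statistics and real biases, the bit-width is exponential in the number of channels in the worst case and linear in the random case. We have not determined the base of the exponential, or whether the condition $R\ge d^2$ in the random case can be dropped.

## Broader Impact

This work is theoretical. As in [11], it concerns real parameters and agreement on all inputs. A layer already stored in finite precision can be converted by keeping all its digits, and our bounds do not concern test accuracy. They suggest quantizing the biases during training when exact reproducibility matters (Appendix B).

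## References

1. J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450.
2. S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.
3. S. Budzinskiy, W. Fang, L. Zeng, P. Petersen. Numerical stability analysis of large language models. arXiv:2503.10251.
4. Y. Chen et al. Bit-exact INT8 requantization with sparse corrections. arXiv:2612.26065.
5. J. Erickson, I. van der Hoog, T. Miltzow. Smoothing the gap between NP and $\exists\mathbb R$. *FOCS*, 2020.
6. J. E. Goodman, R. Pollack, B. Sturmfels. The intrinsic spread of a configuration in $\mathbb R^d$. *J. Amer. Math. Soc.* 3, 1990.
7. N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.
8. S. Kim et al. I-BERT: Integer-only BERT quantization. arXiv:2101.01321.
9. J. Kratochvíl, J. Matoušek. Intersection graphs of segments. *J. Combin. Theory Ser. B* 62, 1994.
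10. Z. Li, Q. Gu. I-ViT: Integer-only quantization for efficient vision transformer inference. arXiv:2207.01405.
11. D. Lin, P. Sun, G. Xie, S. Zhou, Z. Zhang. Optimal quantization for batch normalization in neural network deployments and beyond. arXiv:2008.13128.
12. C. McDiarmid, T. Müller. Integer realizations of disk and segment graphs. arXiv:1111.2931.
13. M. Safey El Din, L. Zhi. Computing rational points in convex semi-algebraic sets and SOS decompositions. arXiv:0910.2973.
14. M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390.
15. D. Ulyanov, A. Vedaldi, V. Lempitsky. Instance normalization: The missing ingredient for fast stylization. arXiv:1607.08022.
16. Y. Wu, K. He. Group normalization. *ECCV*, 2018.

## A Proof of Propositions

We say that channel $j$ *accepts* $N$ if $F_j(N)\ge1$, and *rejects* it otherwise. We use two formulas for $z_j$.

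First, let $\tilde c$ be $c$ minus its mean, and put $\rho=\|\tilde c\|^2+d\epsilon$. If the entries of $N$ sum to zero, then

$$
z_j(N)=\frac{\sqrt d\,(N_j+\tilde c_j)}{\sqrt{L(N)}},
\qquad L(N)=\|N\|^2+2\langle N,\tilde c\rangle+\rho>0. \tag{1}
$$

Second, for any $N$, let $u$ be the $j$-th entry of $N+c$ minus the mean of its other entries. Let $E$ be $d\epsilon$ plus the sum of squared deviations of those other entries from their own mean. With $\lambda=1-1/d$,

$$
z_j(N)=\frac{\sqrt d\,\lambda u}{\sqrt{\lambda u^2+E}}. \tag{2}
$$

So $z_j$ increases with $N_j$, and is monotone in $E$ when $u$ is fixed.

### A.1 Proof of Proposition 1

**Lemma 1** ([2, Theorem 4.1.2]; see also [13, Proposition 2.5]). Consider finitely many strict polynomial inequalities in $D$ variables, of degree at most 4, with integer coefficients of at most $\tau$ bits. If they have a common real solution, they have a rational one whose numerators and denominators have $\tau2^{O(D)}$ bits.

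Fix a layer and put $\theta_{ij}=it_j-b_j$ for $1\le i\le n$. Then $F_j(N)\ge i$ if and only if $\operatorname{sign}(t_j)(z_j(N)-\theta_{ij})\ge0$. Moving each $b_j$ slightly in the direction $\operatorname{sign}(t_j)$ keeps all outputs and removes all ties. So the equivalent layers contain a nonempty open set.

The outputs are determined by the signs of the polynomials

$$
\epsilon,\quad t_j,\quad \theta_{ij},\quad d(N_j+c_j-\mu),\quad
d^2(N_j+c_j-\mu)^2-d^2\theta_{ij}^2(\sigma^2+\epsilon),
$$

taken over all $i,j,N$. They have $D=3d+1$ variables, degree at most 4, and integer coefficients of $\tau=O(\log(2ndR))$ bits. Discard any that vanish identically, and choose a point of the open set at which none of the others vanishes.

Lemma 1 gives a rational point with the same signs, whose numerators and denominators are at most $B=2^{\tau2^{O(d)}}$ in absolute value. At this point each polynomial has absolute value at least $B^{-4D}$. Within sup-distance 1 of it, each gradient has $\ell_1$-norm at most $4(D+1)^42^\tau(B+1)^3$. The signs are therefore constant on a cube of side $2^{-\tau2^{O(d)}}$. For a suitable $C$, this cube meets $K^{-1}\mathbb Z^D$ whenever $K\ge(2nR)^{2^{Cd}}$. $\square$

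### A.2 Proof of Proposition 2

Name $2m+6$ of the channels

$$
x_1,\dots,x_m,\quad y_1,\dots,y_{m+1},\quad p,\ q,\ r,\ g,\ h.
$$

If $d$ is odd, the remaining channel gets bias zero and is not used. A plain letter denotes the centered bias of its channel, and a bold letter denotes its unit vector. For $1\le j\le m$, define the inputs

$$
\begin{aligned}
U_j&=\mathbf x_j-\mathbf y_j, & U_0&=\mathbf r-\mathbf q,\\
V_j&=\mathbf x_j+\mathbf y_j-2\mathbf p, & V_0&=2\mathbf q-\mathbf r-\mathbf p,\\
W_j&=2\mathbf x_j+2\mathbf y_j-2\mathbf y_{j+1}-\mathbf q-\mathbf r,\quad & W_0&=2\mathbf r+\mathbf q-3\mathbf p.
\end{aligned}
$$

Their squared norms are $2$, $6$ and $14$, row by row. Also define

$$
G=\mathbf x_1-\mathbf r,\qquad H=\mathbf p-\mathbf y_1,\qquad J=-RH+\mathbf q-\mathbf x_1.
$$

All these inputs have sum zero, so (1) applies. We prescribe the following behavior.

| Channel | Accepts | Rejects |
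|---|---|---|
| $p$ | $0$ | $\pm G$ |
| $q$ and every $y_j$ | $\pm G$ | $0$ |
| $g$ | $0,\ U_0,\ -V_0,\dots,-V_m$ | $\pm2G,\ W_0,\ V_0,\dots,V_m$ |
| $r$ | $U_0$ | $W_0$ |
| $x_j$ | $W_j$ | $U_j$ |

For channel $h$ there are two cases.

- **Case A** ($M=2R-1$). It accepts $\pm J$, and rejects $0$ and $RH$.
- **Case B** (otherwise). It has $F_h(0)=0$, $F_h(\pm H)=1$ and $F_h(2H)=n$.

**Step 1: such a layer exists.** Choose $x_1>0$ sufficiently small in terms of $n$ and $R$. Set $x_{j+1}=x_j^2/2$ for $j\le m$, where $x_{m+1}$ is only an auxiliary number. Then choose $\eta>0$ sufficiently small and put

$$
y_j=-x_j+3\eta,\qquad p=\eta,\qquad q=-\eta,\qquad r=-4\eta,\qquad \rho=2-30\eta.
$$

Let $\Sigma_1$ and $\Sigma_2$ be the sum and the sum of squares of the biases chosen so far. Define $g,h$ by

$$
g+h=-\Sigma_1,\qquad g^2+h^2=\rho-d\epsilon-\Sigma_2.
$$

The last quantity lies in $(1/2,2)$, while $\Sigma_1^2<1/2$. So there is a real solution with $g>0>h$ and $|g|,|h|<\sqrt2$. The biases now have mean zero and give the stated $\rho$.

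We check that in each channel the inputs to be accepted have larger $z$ than those to be rejected.

- For $p,q,y_j$, this follows from their signs and $L(\pm G)>L(0)$.
- For $g$, we have $L(\pm V_j)=\rho+6\pm2\eta$ for $0\le j\le m$. Also $L(0)$ and $L(U_0)$ are below $\rho+6$, while $L(\pm2G)$ and $L(W_0)$ are above it.
- For $r$, we have $L(U_0)=4-36\eta$ and $L(W_0)=16-54\eta$. Hence
$$(1+r)^2L(W_0)-(2+r)^2L(U_0)=26\eta+O(\eta^2)>0.$$
- For $x_j$, as $\eta\to0$,
$$(2+x_j)^2L(U_j)-(1+x_j)^2L(W_j)\to2x_j^2(1-x_j^2)>0.$$
- For $h$ in Case A, we have $h<0$ and $L(\pm J)>L(RH)>L(0)$.

In each of these channels, take $t=1$ and place the first threshold $t-b$ between the two groups of values.

In Case B, give channel $h$ the first threshold $z_h(-H)$ and the step $t_h=(z_h(2H)-z_h(-H))/n$. As $x_1\to0$, the values $L(0)$, $L(\pm H)$, $L(2H)$ tend to $2$, $4$, $10$, and $L(-H)<L(H)$. So the four outputs are as prescribed for small $x_1$.

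**Step 2: orientation.** Channels $p,g,r,x_j$ have positive first thresholds. Take an accepted input from the table and lower that channel's entry to $-3$. The numerator of $z$ becomes at most $-3+3/2+5/d<0$, so the new input is rejected.

Channels $q,y_j,h$ have negative first thresholds and reject $0$. Raising that channel's entry to $3$ makes $z$ positive, so the new input is accepted.

Thus each named channel has two inputs that differ only in its own entry, with the larger entry giving the larger output. By (2), every equivalent layer has $t>0$ in these channels.

*From now on, all symbols refer to an arbitrary equivalent layer.* In each named channel, accepted inputs have strictly larger $z$ than rejected ones.

**Step 3: signs.** For $N\ne0$, at least one of $L(\pm N)$ exceeds $L(0)$. Suppose a channel has entry zero in $N$. By (1), its centered bias is positive if it accepts $0$ and rejects $\pm N$, and negative if it does the reverse. Hence

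$$
p,\ g>0,\qquad q,\ h,\ y_1,\dots,y_{m+1}<0.
$$

Since $g>0$, channel $g$ gives $L(U_0)<L(W_0)$ and $L(-V_j)<L(V_j)$. The latter inequalities say that

$$
r<2q-p<0,\qquad \delta_j:=x_j+y_j>2p>0\quad(1\le j\le m).
$$

In particular, $x_j>0$.

**Step 4: $\rho<2$.** Channel $r$ gives

$$
\frac{1+r}{\sqrt{L(U_0)}}>\frac{2+r}{\sqrt{L(W_0)}}.
$$

Since $L(U_0)<L(W_0)$, this is impossible if $1+r\le0$. So $-1<r<0$, and we may square both sides. By Step 3, $L(U_0)>2+\rho+2r$ and $L(W_0)<14+\rho+4r$. Therefore

$$
(1+r)^2(14+\rho+4r)>(2+r)^2(2+\rho+2r).
$$

This rearranges to $(\rho-2)(3+2r)<2r(6+6r+r^2)$. The right side is negative, so $\rho<2$.

**Step 5: squaring.** Fix $j\le m$ and write $x=x_j$. By Step 3,

$$
L(U_j)<4+4x-(2-\rho),\qquad L(W_j)>16+4(\delta_j-y_{j+1})-(2-\rho).
$$

Channel $x_j$ gives $(2+x)^2L(U_j)>(1+x)^2L(W_j)$. Substitute the two bounds. The terms in $2-\rho$ can be dropped, because $2-\rho>0$ and $(2+x)^2>(1+x)^2$. Dividing by $4(1+x)$ leaves $(2+x)^2>(1+x)(4+\delta_j-y_{j+1})$, that is,

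$$
\delta_j-y_{j+1}<\frac{x_j^2}{1+x_j}. \tag{3}
$$

Both $\delta_j$ and $-y_{j+1}$ are positive, so each is smaller than the right side. In particular,

$$
-y_j=x_j-\delta_j>\frac{x_j}{1+x_j}. \tag{4}
$$

**Step 6: the starting value.** We show that $p-y_1<1/(M+1)$.

In Case A, $h<0$ gives

$$
0<L(J)-L(RH)=2-4R(p-y_1)+2(q-x_1).
$$

Since $q-x_1<0$, we get $p-y_1<1/(2R)=1/(M+1)$.

In Case B, the outputs give $z_h(H)-z_h(-H)<t_h$ and $z_h(2H)-z_h(H)>(n-2)t_h$. All three values of $z_h$ are negative, so $|z_h(-H)|/|z_h(H)|<1+1/(n-2)$. Also $L(-H)<2+\rho<4$. Therefore

$$
1+(p-y_1)<1+\frac{4(p-y_1)}{L(-H)}=\frac{L(H)}{L(-H)}<\Big(1+\frac1{n-2}\Big)^2\le1+\frac3{n-2},
$$

and $3/(n-2)=1/(M+1)$.

**Step 7: iteration.** Step 6 and (4) give $x_1<1/M$. If $j<m$ and $x_j<1$, then (3) and (4) give

$$
\frac{x_{j+1}}{1+x_{j+1}}<-y_{j+1}<\frac{x_j^2}{1+x_j^2},
$$

so $x_{j+1}<x_j^2$. Hence $x_m<M^{-2^{m-1}}$. A last use of (3) yields

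$$
0<p-y_{m+1}<\delta_m-y_{m+1}<x_m^2<M^{-2^m}.
$$

Centering does not change differences, so $p-y_{m+1}$ is a difference of two biases. If both lie in $K^{-1}\mathbb Z$, it is at least $1/K$. $\square$

### A.3 Proof of Proposition 3

Put $S=2R+1$ and $\zeta=1/(8RdnS^d)$. Given $c$, each threshold $it_j-b_j$ has density at most 4. There are $dnS^d$ triples $(i,j,N)$. So, with probability at least $1-1/R$, every $z_j(N)$ is more than $\zeta$ away from every threshold of its channel.

Rounding moves a threshold by at most $(n+1)/K$. Centering is 1-Lipschitz. So is the map $y\mapsto y/\sqrt{\|y\|^2/d+1}$, whose Jacobian is symmetric with eigenvalues in $(0,1]$. Hence rounding moves $z_j(N)$ by at most $\sqrt d/K$.

The total movement is at most $n(2+\sqrt d)/K$. This is at most $\zeta$, because $K\ge4R^2n^2S^d$ and $2d(2+\sqrt d)\le d^2\le R$. $\square$

### A.4 Proof of Proposition 4

Put $S=2R+1$. We use only the last channel. Let $a=(c_1,\dots,c_{d-1})$ have mean $\bar a$, and let $\mathcal V$ be the set of sum-zero vectors in $\{-R,\dots,R\}^{d-1}$. For an input $(v,s)$ with $v\in\mathcal V$, put

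$$
\begin{aligned}
Q_v(a)&=\|v\|^2+2\langle v,a\rangle, & \rho_a&=\|a-\bar a\mathbf 1\|^2+d,\\
\sigma_v&=\sqrt{(Q_v(a)+\rho_a)/d}\le R+2,\quad & u_s&=s+c_d-\bar a.
\end{aligned}
$$

Let $\theta=t_d-b_d$. By (2), the input is accepted if and only if

$$
u_s\ge\kappa\sigma_v,\qquad\text{where }\ \kappa=\theta\,(\lambda^2-\lambda\theta^2/d)^{-1/2}. \tag{5}
$$

The derivative of $\kappa$ in $\theta$ is increasing and at least 1. So $\kappa$ is supported on an interval inside $[1/4,3/5]$, where its density $f$ is decreasing and at most 4.

**Step 1: the values $\sigma_v$ are spread out.** Let $D=d-3$, and let $\mathcal X$ be the set of sum-zero vectors in $\{-R,\dots,R\}^D$. The coordinate sum of a uniform point of this cube is symmetric and unimodal, so

$$
|\mathcal X|\ge S^D/(2DR+1)\ge S^{D-1}/D.
$$

Let $\mathcal V_0\subset\mathcal V$ consist of the vectors $(l,-l,\xi)$ with $R/4\le l\le R/2$ and $\xi\in\mathcal X$. Draw $v=(l,-l,\xi)$ and $v'=(l',-l',\xi')$ uniformly from $\mathcal V_0$, independently of each other and of the layer. Put $\nu=\|\xi-\xi'\|_\infty$. For integers $i\ge1$,

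$$
\Pr[\nu\le i]\le\min\big\{1,\ D((2i+1)/S)^{D-1}\big\}=O(\min\{1,i^2/R^2\}).
$$

Here, for $i\le R/4$, we used $(2i+1)/S\le1/2$ and $D2^{3-D}=O(1)$. It follows that

$$
\mathbb E[\nu^{-1};\,\nu>0]\le\sum_{i\ge1}i^{-2}\Pr[\nu\le i]=O(1/R).
$$

Now condition on $\xi\ne\xi'$, on $l'$, and on all of $a$ except one coordinate $a_i$ with $i\ge3$ and $|v_i-v_i'|=\nu$. Then

$$
Q_v(a)-Q_{v'}(a)=2l^2+2l(a_1-a_2)\pm2\nu a_i+\text{constant}.
$$

The part depending on $l$ grows by at least $R$ per step, and the part depending on $a_i$ varies by at most $4R$. So for any $T>0$, at most $5+2T/R$ values of $l$ can give $|Q_v-Q_{v'}|\le T$. Each does so with probability at most $\min\{1,T/\nu\}$. There are at least $R/5$ values of $l$, so the conditional probability is $O(T/(R\nu))$.

Let $\Delta=|\sigma_v-\sigma_{v'}|$. Averaging over $\nu$, and using $|Q_v-Q_{v'}|\le4dR\Delta$, gives

$$
\Pr[\xi\ne\xi',\ \Delta\le y]=O(dy/R)\qquad(y>0). \tag{6}
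$$

**Step 2: some input is nearly tied.** Put $\eta=R/|\mathcal X|\le dRS^{4-d}$. Let $Z$ be the fraction of $v\in\mathcal V_0$ for which $c_d-\bar a-\kappa\sigma_v$ has fractional part at most $\eta$. Since $c_d$ is uniform,

$$
\mathbb EZ=\eta,\qquad \mathbb EZ^2=\mathbb E\,\psi(\kappa\Delta),\qquad
\psi(y)=\max\{0,\ \eta-\operatorname{dist}(y,\mathbb Z)\}.
$$

We split the second moment into three parts.

- Pairs with $\xi=\xi'$ contribute at most $\eta/|\mathcal X|=\eta^2/R$.
- If $\xi\ne\xi'$ and $\Delta\le1$, then $\psi(\kappa\Delta)=0$ unless $\Delta\le4\eta$. By (6), these pairs contribute $O(\eta^2d/R)$.
- If $\xi\ne\xi'$ and $\Delta>1$, the monotonicity of $f$ gives
$$
\mathbb E_\kappa\,\psi(\kappa\Delta)=\int_0^1\psi(y)\,\frac1\Delta\sum_{i\in\mathbb Z}f\Big(\frac{y+i}\Delta\Big)\,dy\le\eta^2\Big(1+\frac4\Delta\Big).
$$
Applying (6) to the $O(\log R)$ dyadic ranges of $\Delta$, these pairs contribute at most $\eta^2(1+O(d\log R/R))$.

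By Chebyshev's inequality, $Z>0$ with probability $1-O(d\log R/R)$.

When $Z>0$, there are $v\in\mathcal V_0$ and an integer $s$ with $0\le u_s-\kappa\sigma_v\le\eta$. Then $u_s>0$ and $|s|\le\frac35(R+2)+2\le R$. Define

$$
\Lambda_s=du_s^2/\kappa^2-\rho_a.
$$

By (5), an input $(v',s)$ with $v'\in\mathcal V$ is accepted exactly when $Q_{v'}(a)\le\Lambda_s$. Moreover,

$$
0\le\Lambda_s-Q_v(a)=d\,(u_s/\kappa-\sigma_v)(u_s/\kappa+\sigma_v)\le Y, \tag{7}
$$

where $Y=20dR\eta\le1$.

For any sum-zero $v$ we have $Q_v(a)=\sum_iv_i(v_i+2a_i-1)$, and the $i$-th term lies between $v_i^2-|v_i|$ and $v_i^2+|v_i|$. For $v\in\mathcal V_0$ this gives $R^2/10\le Q_v(a)\le(d-5/2)R^2+dR$. Hence

$$
(a,\Lambda_s)\in\Omega:=[0,1]^{d-1}\times[R^2/10,\ (d-9/4)R^2].
$$

**Step 3: a small denominator forces a wide cell.** Divide the points $(a,\Lambda)\in\mathbb R^d$ into *cells* according to the set $\{v\in\mathcal V:Q_v(a)\le\Lambda\}$. Call $\min_{v\in\mathcal V}|\Lambda-Q_v(a)|$ the *margin* of a point. Since $Q_v$ is affine in $a$, each cell is convex and the margin is concave on it.

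Put $K_0=S^{d-13}$. Call a cell *wide* if it contains a point of $[-dR^2,dR^2]^d$ with margin at least $1/(2K_0)$.

Take $s$ from Step 2, and suppose an equivalent layer has its biases in $K^{-1}\mathbb Z$ with $K\le K_0$. We claim that the cell of $(a,\Lambda_s)$ is wide.

Choose $v^*\in\mathcal V$ with at least $d-2$ entries equal to $\pm R$. Then $Q_{\pm v^*}(a)\ge(d-2)(R^2-R)>\Lambda_s$, so $\pm v^*$ are rejected. The vector $0$ and all differences of two unit vectors have $Q_v(a)\le4$, so they are accepted.

Let $a'$ be the first $d-1$ biases of the equivalent layer, shifted so that $a_1'=0$. The shift does not affect $Q_v(a')$. By (2), acceptance of $(v,s)$ is a monotone function of $Q_v(a')$. It must be nonincreasing, because $0$ is accepted, $\pm v^*$ are rejected, and one of $Q_{\pm v^*}(a')$ is positive.

Let $\Lambda'$ be the midpoint of the largest accepted and smallest rejected values of $Q_v(a')$. These values lie in $K^{-1}\mathbb Z$. So $(a',\Lambda')$ is in the same cell as $(a,\Lambda_s)$ and has margin at least $1/(2K)$. The accepted differences of unit vectors and the rejected pair $\pm v^*$ give

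$$
2|a_i'|\le\Lambda'\le\|v^*\|^2\le dR^2 .
$$

This proves the claim.

**Step 4: near ties are rare in wide cells.** Let $\mathcal B$ be the set of points of $\Omega$ that lie in wide cells and have margin at most $Y$. Let $\Omega^+$ be the box obtained by moving each face of $\Omega$ outward by $1/d$. Its volume is at most $e^2dR^2$.

Let $\mathcal C$ be a wide cell that meets $\Omega$. Start at a point of $\mathcal C\cap\Omega$ and move a fraction $1/(2d^2R^2)$ of the way toward the point that makes $\mathcal C$ wide. We reach a point $\pi\in\mathcal C\cap\Omega^+$ with margin at least $1/(4d^2R^2K_0)$. Put

$$
\alpha=8d^2R^2K_0Y\le160\,d^4R^4S^{-9}<1.
$$

By concavity, every point of $(1-\alpha)(\mathcal C\cap\Omega^+)+\alpha\pi$ has margin at least $2Y$. This set lies in $\mathcal C\cap\Omega^+$ and occupies a fraction $(1-\alpha)^d\ge1-d\alpha$ of its volume. Summing over the cells gives

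$$
\operatorname{vol}(\mathcal B)\le e^2d^2R^2\alpha.
$$

Now fix any $s$. On $\Omega$ we have $|\partial\Lambda_s/\partial\kappa|=2(\Lambda_s+\rho_a)/\kappa\ge R^2/5$. So $(a,\Lambda_s)$ has density at most $20/R^2$ there. A union bound over the $S$ values of $s$ gives

$$
\Pr[(a,\Lambda_s)\in\mathcal B\text{ for some }s]=O(Sd^2\alpha)=O(d^6R^4S^{-8})=O(1/R).
$$

If $Z>0$ and an equivalent layer with $K\le K_0$ exists, then this event occurs, by (7) and Step 3. Together with Step 2, this proves the proposition. $\square$

## B Other Cases

**Group Normalization.** Suppose the statistics are taken over $d$ channels at $P$ positions, with the parameters shared across positions. Inputs that are constant across positions reproduce the layer of Section 2. So Propositions 2 and 4 hold unchanged. The number of parameters is still $3d+1$, so Proposition 1 holds with $2nRP$ in place of $2nR$.

**Instance Normalization.** This is the case $d=1$, so $O(\log(2nRP))$ bits suffice. The dependence on $R$ cannot be removed. Let $P\ge3$ and $N=(1,R-1,-R,0,\dots,0)$. For every $\epsilon$, the first normalized entry of $N$ lies in $(0,\sqrt P/R]$. Take a layer that accepts $N$ at this position and rejects the zero input. Every equivalent layer has $t>0$ and $0<t-b\le\sqrt P/R$. Hence $K\ge R/\sqrt P$.

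**Biases quantized in advance.** Suppose $\epsilon$ and all $c_j$ are already integers of absolute value at most $R$. The proof of Proposition 1 then applies to each channel separately, with only $t_j$ and $b_j$ as variables. It shows that $O(\log(2ndR))$ bits suffice.
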